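\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\MAP}{\mathit{MAP}}
\newcommand{\AR}{\mathit{AsymRatio}}
\newcommand{\at}[1]{\mathit{at}\mbox{-}#1}
\newcommand{\vis}[1]{\mathit{visited}\mbox{-}#1}
\newcommand{\mv}[2]{\mathit{move}\mbox{-}#1\mbox{-}#2}
\newcommand{\noop}[1]{\mathit{NOOP}\mbox{-}#1}

\title{Goal Asymmetry and Proof Size:\\
A Direct Resolution Lower Bound for the MAP Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoffmann, Gomes and Selman showed that the structure of a planning goal can
make a doubly exponential difference to the size of DPLL refutations. Their
central theorem is an exponential resolution lower bound for the formulas
$\MAP_n^1$, which encode a simple routing task in a simplified
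Graphplan-based encoding. Its proof transforms a refutation twice and then
invokes a lower bound for the pigeon hole problem. We give a short proof that
transforms nothing and invokes no lower bound. We evaluate clauses on walks
that miss one goal, leaving the variables of that goal unassigned. The
exchange argument of Beame and Pitassi then applies to the planning formula
as it stands, and a telescoping sum gives the bound $e^{(n-2)/18}$. The same
proof gives $e^{(2n-3-k)/36}$ for $\MAP_n^k$, for every odd $k$ between $1$
and $2n-3$. We also include the logarithmic DPLL upper bound for $k=2n-3$, so
that the whole gap is proved from first principles.
\end{abstract}

\section{Introduction}
\label{introduction}

SAT solvers refute some very large formulas quickly and fail on some small
ones. Planning is a good setting in which to ask why, because each formula
comes from a task whose structure can be described. A SAT-based planner
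\cite{KS92} certifies that a plan is optimal by refuting the formula that
asks for a plan one step shorter. The question is which properties of the
task govern the size of that refutation.

\subsection{Goal Asymmetry}

Hoffmann, Gomes and Selman \cite{HGS07} proposed one such property. Their
parameter $\AR$ is the number of steps needed for the most expensive single
goal, divided by the number needed for all goals together. They studied it in
a domain called MAP, where an agent must visit one node at distance $k$ from
its start and several nodes at distance $1$. The number of near goals is
chosen to make the optimal plan length $2n-1$, so that $\AR=k/(2n-1)$. The
unsatisfiable formula $\MAP_n^k$ asks for a plan with $2n-2$ steps.

They proved that in the \emph{symmetrical case}, $k=1$, resolution
refutations are exponentially large, whereas in the \emph{asymmetrical case},
$k=2n-3$, a DPLL tree with $O(\log n)$ nodes suffices. Our subject is the
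proof of the lower bound.

\subsection{Results Overview}

We prove that every resolution refutation of $\MAP_n^1$ has at least
$e^{(n-2)/18}$ clauses. This implies the theorem of \cite{HGS07}, whose proof
there yields $\exp(\Omega(n/\log^2 n))$. With no additional work we obtain,
for every odd $k$ between $1$ and $2n-3$, the bound
\[
  \exp\Bigl(\frac{2n-3-k}{36}\Bigr)
  \;=\;\exp\Bigl(\frac{(1-\AR)(2n-1)-2}{36}\Bigr)
\]
for $\MAP_n^k$. So these formulas are exponentially hard whenever $\AR$ is
bounded away from $1$. All statements refer to the encoding analyzed in
\cite{HGS07}.

The simplification comes from one definition. Take a walk that reaches all
goals but one, write down its truth assignment, and erase the variables that
mention the missed goal. Every remaining value is fixed once we know when a
single goal is visited. Also, all erased variables were false, so erasing
them can harm a clause only through a negative literal, and no clause of the
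encoding has more than two of those. These two facts are all that the
classical counting argument for the pigeon hole problem needs.

Section~\ref{related} compares our proof with earlier ones, and
Section~\ref{prelim} fixes notation. Section~\ref{map} defines MAP, proves
the lower bound in full, and derives the gap. Section~\ref{conclusion}
concludes. Appendix~\ref{proofs} proves the upper bound, which the lower
bound does not use.

\section{Related Work}
\label{related}

The closest work is the original proof, which is outlined in \cite{HGS07} and
detailed in the accompanying technical report. It has four parts.
\begin{enumerate}[(1)]
\item A substitution is defined on ten classes of variables. Working through
the clauses shows that it leads from $\MAP_n^1$ to a ``temporal'' pigeon hole
formula.
\item An induction over refutations shows that such substitutions do not
increase proof size.
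\item A second induction removes the temporal variables, using up to $n^2+n$
new inferences for each old one. It ends at the onto functional pigeon hole
formula.
\item Razborov's lower bound \cite{Raz04} for that formula is applied.
\end{enumerate}

Part (4) can be made elementary. Haken \cite{Hak85} proved the first
exponential lower bound for the pigeon hole problem, using assignments that
place all pigeons but one. Beame and Pitassi \cite{BP96} shortened his proof:
they rewrite the clauses with positive literals, eliminate the wide ones by a
restriction, and show by an exchange argument that a wide one must remain.
See \cite{LLR24} for a recent account. Their proof also works for the onto
functional formula, so together with (1)--(3) it already gives
$2^{\Omega(n)}$ for $\MAP_n^1$. This combination is the simplest earlier
route to the theorem that we know.

Our contribution is Lemma~\ref{tours}, with the partial assignments on which
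it rests. It replaces (1), (2), (3) and the rewriting of clauses. The rest of
our proof is classical. Lemma~\ref{wide} is the exchange argument of
\cite{BP96}, including its constant $2/9$, and the final count is a random
version of their greedy restriction. The partial assignments have precursors
too. They are a semantic counterpart of the elimination of negative literals
in \cite{BP96,BuP98,Raz04}, and of part (3) above, where ``not placed before
time $t$'' is translated as ``placed at time $t$ or later''.

Other work studies how refutation size depends on the choice of formula for a
given problem. Domshlak, Hoffmann and Sabharwal \cite{DHS09} consider
abstractions of planning tasks. Dantchev, Galesi, Ghani and Martin
\cite{DGGM20} compare unary and binary encodings of combinatorial principles.
Here the encoding stays fixed and only the goal varies.

\section{Preliminaries}
\label{prelim}

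A clause is a set of literals, and a CNF formula is a set of clauses. The
\emph{resolvent} of $A\cup\{x\}$ and $B\cup\{\neg x\}$ is $A\cup B$. A
\emph{resolution refutation} of a formula is a list of clauses that ends in
the empty clause, where each entry belongs to the formula or is a resolvent
of two earlier entries. Its \emph{size} is the length of the list. A partial
assignment \emph{satisfies} a clause if it makes one of its literals true.
Since it cannot make both $x$ and $\neg x$ true,
\begin{equation}\label{sound}
\text{a partial assignment that satisfies two clauses satisfies their
resolvent.}
\end{equation}

We abbreviate unit propagation as UP. A \emph{DPLL refutation} is a tree that
branches on the two values of a variable at each inner node, and whose
branches end as soon as UP produces an empty clause. Its size is its number
of nodes. A set of variables is a \emph{backdoor} if UP produces an empty
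clause under each assignment to that set.

A STRIPS task consists of initial facts, goal facts and actions. Each action
has preconditions, facts that it adds, and facts that it deletes. We use the
simplified Graphplan-based encoding of \cite{HGS07}. For each fact $p$ it
introduces an action $\noop{p}$ that requires and adds $p$. An action is
\emph{present} at step $1$ if its preconditions are initial facts. It is
present at step $t>1$ if each precondition is added by some action present at
step $t-1$. The formula for $b$ steps has a variable $a(t)$ for each action
$a$ present at a step $t\le b$. Let $A(p,t)$ be the set of variables $a(t)$
such that $a$ adds $p$. There are three kinds of clauses.
\begin{itemize}
\item \emph{Precondition clauses} $\{\neg a(t)\}\cup A(p,t-1)$, for $t>1$ and
each precondition $p$ of $a$.
\item \emph{Goal clauses} $A(g,b)$, for each goal fact $g$.
\item \emph{Mutex clauses} $\{\neg a(t),\neg a'(t)\}$, for distinct actions
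such that neither is a NOOP, or one is the NOOP of a fact that the other
deletes.
\end{itemize}
Note that each clause has at most two negative literals.

\section{Analyzing Goal Asymmetry in MAP}
\label{map}

\subsection{Domain Definition}

Let $n\ge2$. The map is a tree with a center $L^0$ adjacent to nodes
$L_1^1,\dots,L_n^1$. The first of these begins a path
$L_1^1,L_1^2,\dots,L_1^{2n-3}$. For adjacent nodes $x$ and $y$, the action
$\mv{x}{y}$ requires and deletes $\at{x}$, and adds $\at{y}$ and $\vis{y}$.
The only initial fact is $\at{L^0}$.

For $k\in\{1,3,\dots,2n-3\}$ put
\[
  m=n-\frac{k+1}{2}.
\]
We call the $m$ nodes $L_2^1,\dots,L_{m+1}^1$ the \emph{targets}. The goal
facts are $\vis{L_1^k}$ and $\vis{i}$ for every target $i$. A shortest plan
makes a round trip to each target and then walks to $L_1^k$, in $2m+k=2n-1$
steps. The formula $\MAP_n^k$ is the encoding with $b=2n-2$ steps.

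\subsection{Symmetrical Case}

We treat $k=1$ together with all other values of $k$, since the proof is the
same.

\begin{thm}[MAP, Resolution LB]\label{main}
Let $n\ge2$, $k\in\{1,3,\dots,2n-3\}$ and $m=n-(k+1)/2$. A resolution
refutation of $\MAP_n^k$ has at least $e^{(m-1)/18}$ clauses. For $\MAP_n^1$
this bound is $e^{(n-2)/18}$.
\end{thm}

\begin{cor}[MAP, DPLL LB]\label{dpll}
For the same $n$, $k$ and $m$, a DPLL refutation of $\MAP_n^k$ has at least
$e^{(m-1)/18}/(48n^2)$ nodes.
\end{cor}

The formula contains no empty clause, so a refutation has size at least $2$.
This settles the theorem for $m\le4$, and we assume $m\ge5$ in its proof.

For $1\le s\le m-1$, \emph{slot} $s$ consists of steps $2s-1$ and $2s$. A
\emph{cell} is a pair $(i,s)$ of a target and a slot. A \emph{matching} is a
set of cells with distinct targets and distinct slots. A \emph{tour} is a
matching that fills all $m-1$ slots, and hence \emph{omits} exactly one
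target.

A tour $\pi$ describes a walk. For each $(i,s)\in\pi$, go from $L^0$ to $i$
and back during slot $s$. Then walk to $L_1^k$ and take one step back. This
makes $2(m-1)+k+1=b$ steps. The \emph{trace} of $\pi$ is the assignment in
which the true actions at step $t$ are the $t$-th move of the walk and the
actions $\noop{\vis{x}}$ for the nodes $x$ entered before step $t$.

Each true action at a step $t>1$ has its precondition added by a true action
at step $t-1$. So the true actions are indeed present, and the precondition
clauses hold. The mutex clauses hold because there is one move per step and
no $\mathit{visited}$ fact is ever deleted. Thus \emph{the trace satisfies
every clause of $\MAP_n^k$ except the goal clause of the omitted target}.

A variable \emph{belongs} to target $i$ if its action is a move to or from
$i$, or the NOOP of $\at{i}$ or $\vis{i}$. No variable belongs to two
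targets. The key definition is the partial assignment
\[
  \alpha_\pi \;=\; \text{the trace of $\pi$, with the variables of the
  omitted target left unassigned.}
\]
We say that $\pi$ \emph{satisfies} a clause $C$ if $\alpha_\pi$ does, and that
$\pi$ \emph{fails} $C$ otherwise. A cell \emph{forces} $C$ if all tours
containing that cell satisfy $C$.

\begin{lemma}\label{tours}
\leavevmode
\begin{enumerate}[(a)]
\item If a tour satisfies a clause $C$, then one of its cells forces $C$.
\item If $C\in\MAP_n^k$, then at most two targets are omitted by tours that
fail $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a literal of $C$ that is true under $\alpha_\pi$. If its variable
belongs to a target $i$, then $i$ is not omitted, so $\pi$ has a cell
$(i,s)$. This cell determines all variables of $i$: the two moves are true
exactly at steps $2s-1$ and $2s$, respectively, $\noop{\vis{i}}$ is true
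exactly from step $2s$ on, and $\noop{\at{i}}$ is never true. So $(i,s)$
forces $C$. If the variable belongs to no target, it has the same value in
all tours, since their walks differ only in which target is visited in which
slot. Then every cell forces $C$.

(b) Let $\pi$ fail $C$ and omit $i$. Either $C$ is the goal clause of $i$, or
the trace satisfies $C$ through a variable of $i$. These variables are all
false in the trace, so in the second case $C$ has a negative literal
belonging to $i$. A goal clause has no negative literals, and any other
clause has at most two.
\end{proof}

To see why we erase, consider the clause $\{\neg\noop{\vis{i}}(b)\}$. A trace
satisfies it exactly when $i$ is omitted, which no single cell can guarantee.
So (a) would be false for traces.

From now on only \eqref{sound} and Lemma~\ref{tours} are used. Put
\[
  r=\lceil m/2\rceil\ge3, \qquad w=2r^2/9 .
\]
Given a matching $M$, a target or slot is \emph{free} if $M$ does not use it,
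and a cell is free if its target and its slot are. A clause $C$ is
\emph{wide for $M$} if no cell of $M$ forces $C$, but at least $w$ free cells
do.

\begin{lemma}\label{wide}
Let $M$ be a matching with exactly $r$ free targets. Every resolution
refutation of $\MAP_n^k$ contains a clause that is wide for $M$.
\end{lemma}

\begin{proof}
For a clause $C$, let $I(C)$ be the set of targets omitted by tours that
contain $M$ and fail $C$. For the empty clause, this is the set of all $r$
free targets. Let $C$ be the first clause of the refutation with
$|I(C)|>r/3$. Then $|I(C)|\le 2r/3$. If $C\in\MAP_n^k$, this follows from
Lemma~\ref{tours}(b) and $r\ge3$. If $C$ is a resolvent of earlier clauses
$C'$ and $C''$, it follows from $I(C)\subseteq I(C')\cup I(C'')$, which holds
by \eqref{sound}.

Take $i\in I(C)$ and a tour $\pi\supseteq M$ that omits $i$ and fails $C$. No
cell of $\pi$, and hence no cell of $M$, forces $C$. Let $j$ be a free target
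outside $I(C)$, and let $(j,s)$ be its cell in $\pi$. Replacing $(j,s)$ by the
free cell $(i,s)$ gives a tour that contains $M$ and omits $j$. Since
$j\notin I(C)$, this tour satisfies $C$. By Lemma~\ref{tours}(a) one of its
cells forces $C$, and that can only be $(i,s)$. Different pairs $i,j$ give
different cells. So at least $|I(C)|\,(r-|I(C)|)\ge 2r^2/9$ free cells force
$C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Start with $M=\emptyset$, and add uniformly random free cells one at a time
until $r$ targets are free. Fix a clause $C$. If it is wide at the end, then
it was wide at every stage. At a stage with $\ell$ free targets there are
$\ell(\ell-1)$ free cells, and if $C$ is wide, at least $w$ of these choices
make it cease to be so. Hence $C$ is wide at the end with probability at most
\[
  \prod_{\ell=r+1}^{m}\Bigl(1-\frac{w}{\ell(\ell-1)}\Bigr)
  \le \exp\Bigl(-w\Bigl(\frac1r-\frac1m\Bigr)\Bigr)
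  = \exp\Bigl(-\frac{2r(m-r)}{9m}\Bigr)
  \le e^{-(m-1)/18},
\]
where we used $4r(m-r)\ge m^2-1\ge m(m-1)$. By Lemma~\ref{wide}, some clause
of the refutation is wide at the end, whatever the choices were. So there are
at least $e^{(m-1)/18}$ clauses.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dpll}]
This is the usual simulation of DPLL by resolution. There are fewer than
$12n$ actions and fewer than $2n$ steps, and so $V<24n^2$ variables. In a
DPLL refutation with $D$ nodes, replace each unit propagation by a branching,
one side of which falsifies a clause at once. The new tree has at most
$(2V+1)D\le48n^2D$ nodes, and each leaf falsifies a clause of the formula.
Working up from the leaves, give each node a clause that its assignment
falsifies, by copying the clause of a child or resolving those of both
children. The root receives the empty clause, so Theorem~\ref{main} applies.
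\end{proof}

\subsection{Asymmetrical Case}

The other side of the gap is the following result of \cite{HGS07}. Write
$L_1^0$ for $L^0$, and let $x_j$ be the variable
$\mv{L_1^{j-1}}{L_1^j}(j)$, for $1\le j\le 2n-3$.

\begin{thm}[MAP asymmetrical case, BD and DPLL UB]\label{upper}
Let $n\ge2$ and $q=\lceil\log_2n\rceil$. The set
$\{x_1,x_3,x_7,\dots,x_{2^q-1}\}$ is a backdoor for $\MAP_n^{2n-3}$.
Branching on it in this order gives a DPLL refutation with at most $2q+1$
nodes.
\end{thm}

The idea, which is that of \cite{HGS07}, is as follows. Setting $x_j=1$ takes
the agent $j$ steps down the path, so it cannot reach the only target during
the first $2j$ steps. Setting $x_{2j+1}=0$ commits it to the path after step
$2j+1$. Together these settings leave no room for the target, and UP detects
this. Appendix~\ref{proofs} gives the details.

By Corollary~\ref{dpll} and Theorem~\ref{upper}, the smallest DPLL refutation
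has size $2^{\Omega(n)}$ for $k=1$ and size $O(\log n)$ for $k=2n-3$. This is
the doubly exponential gap.

\section{Conclusions and Further Directions}
\label{conclusion}

The hardness of MAP can be read directly from the walks that miss one goal.
The proof needs little from the clauses: they hold in the traces, apart from
the missed goal, and they have few negative literals. For $m\ge5$, the bound
therefore survives the addition of any clauses on the same variables that
hold in all traces and have at most two negative literals. In particular,
further valid mutex clauses do not affect it.

We have not revisited the other results of \cite{HGS07}, namely the backdoor
for $k=1$, the minimality of the backdoors, and the domains SBW and SPH. Our
bound also says little when $m=O(\log n)$. It would be interesting to
determine the best DPLL refutations in that range.

\appendix

\section{Proofs for the Asymmetrical Case}
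\label{proofs}

Put $d=2n-3$, so that $b=d+1$. Write $v_j=L_1^j$ for $0\le j\le d$, and
$u=L_2^1$. Besides $x_j=\mv{v_{j-1}}{v_j}(j)$ we use
\begin{gather*}
 y_j=\mv{v_{j-1}}{v_j}(j+1),\qquad
 p_j=\noop{\at{v_j}}(j+1),\qquad
 g=\noop{\vis{v_d}}(b),\\
 z_t=\mv{v_0}{u}(t),\qquad
 N_t=\noop{\vis{u}}(t).
\end{gather*}
Variables that are not present, such as $N_1$, count as $0$. An action that
requires $\at{v}$ is present at step $t$ exactly when $t$ exceeds the distance
from $v_0$ to $v$. The same holds for $\noop{\vis{v}}$ when $v\ne v_0$. So
$\MAP_n^{2n-3}$ contains the following precondition and goal clauses:
\begin{align}
 &x_{j+1}\to x_j\ \ (1\le j<d), &&p_j\to x_j\ \ (1\le j\le d), &&g\to x_d,
   \label{early}\\
 &y_{j+1}\to y_j\vee p_j\ \ (1\le j<d), &&y_1\to p_0, &&y_d\vee g,
   \label{late}\\
 &N_{t+1}\to z_t\vee N_t\ \ (1\le t<b), &&z_b\vee N_b. \label{target}
\end{align}

Call a partial assignment \emph{closed} if it falsifies no clause, and makes
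the last literal of a clause true whenever it makes all the others false. If
UP produces no empty clause, it extends the given assignment to a closed one.

\begin{lemma}\label{closed}
Every closed assignment for $\MAP_n^{2n-3}$ has the following properties,
for $1\le j\le d$.
\begin{enumerate}[(a)]
\item If $x_j=1$, then $z_t=0$ for all $t\le\min(2j,b)$.
\item If $z_t=0$ for all $t<j$, then $x_j$ is not set to $0$.
\item Not all of $z_1,\dots,z_b$ are set to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{early}, $x_1=\dots=x_j=1$. Call a node $v$ \emph{excluded} at
step $t\ge1$ if all variables in $A(\at{v},t)$ are $0$, and call all nodes
other than $v_0$ excluded at step $0$. If $v$ is excluded at $t-1$, then every
action that requires $\at{v}$ is $0$ at $t$.

By induction on $t\le j$, all nodes other than $v_t$ are excluded at $t$.
Indeed, an action that adds an $\mathit{at}$ fact also requires one. If it
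requires one other than $\at{v_{t-1}}$, it is $0$ by induction. Otherwise it
is $x_t$ or is mutex with $x_t$.

At later steps, a node is excluded if it and all its neighbors were excluded
one step earlier. So at $t\ge j$, all nodes at distance more than $t-j$ from
$v_j$ are excluded. The distance from $v_j$ to $u$ is $j+1$. Hence $u$ is
excluded, and $z_t=0$, for all $t\le\min(2j,b)$.

(b) Suppose $x_j=0$. By \eqref{early}, $g=0$ and $p_j=\dots=p_d=0$. By
\eqref{late}, $y_d=\dots=y_j=1$, and the mutex clauses give $z_t=0$ for all
$t>j$. Reading \eqref{target} upwards from $t=1$ gives $N_j=0$, and reading
it downwards from $t=b$ gives $N_{j+1}=1$. So $z_j=1$.

If $j=1$, then $y_1=1$ gives $p_0=1$, but $p_0$ is mutex with $z_1$. If $j>1$,
then $y_{j-1}=0$, since it is mutex with $z_j$. So $p_{j-1}=1$ by
\eqref{late}, and $x_{j-1}=1$ by \eqref{early}. As $j\le2(j-1)$, part (a)
gives $z_j=0$, a contradiction.

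(c) Otherwise \eqref{target} gives $N_b=0$, and the clause $z_b\vee N_b$ is
falsified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We have $n-1\le2^q-1\le d$, so the listed variables exist. No closed
assignment has $x_1=0$, by Lemma~\ref{closed}(b). None has $x_j=1$ and
$x_{2j+1}=0$, by (a) and (b). None has $x_{2^q-1}=1$, by (a) and (c), since
$2(2^q-1)\ge b$. Every assignment to the listed variables falls under one of
these three cases, so they form a backdoor. When we branch on them in order,
each $0$-branch ends at once, and the branch of all $1$s ends after at most
$q$ decisions. The tree therefore has at most $2q+1$ nodes.
\end{proof}

\end{document}
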